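# The Cost of Delayed Composite Anonymous Feedback in Stochastic Submodular Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which an agent selects at most $k$ of $n$ items, the mean reward is monotone and submodular, and rewards arrive late, in pieces, and without labels. For horizon $T$ and delay parameter $\nu$, Pedramfar and Aggarwal proved a $(1-1/e)$-regret bound of order $T^{2/3}+T^{1/3}\nu$. We give a polynomial-time algorithm that does not know $\nu$ and has regret
$$\tilde O\big(\min\{k\sqrt{nT},\,nk^3\}+nk\nu\big)$$
under bounded adversarial, stochastic independent, and stochastic conditionally independent delay. For the last model we prove a lower bound of $\tilde\Omega(nk\nu)$ when $n\ge 16k^3$, $\nu\ge1$ and $T\ge nk^2\nu$, even if $\nu$ is known. The delay term is therefore optimal in $n$, $k$ and $\nu$ simultaneously, up to powers of $\log T$.

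**Impact Statement.** Campaign planners often see only daily totals that mix the effects of many earlier decisions. Our results quantify the reward lost to this mixing and show that no advance estimate of the delay is needed.

## I. Introduction

In influence maximization, advertising and recommendation, an agent repeatedly chooses a small set of items whose joint value has diminishing returns. When only the value of the whole set is observed, this is a submodular bandit with full-bandit feedback. The response to a choice may also be spread over many rounds and reported together with the responses to other choices. Such feedback is called delayed, composite and anonymous.

Pedramfar and Aggarwal [1] introduced this combination and analyzed an explore-then-commit greedy algorithm under three delay models. Their delay term grows as $T^{1/3}\nu$, and they conjectured that their bound is optimal among algorithms whose running time is not exponential in $k$. To our knowledge, it is still the best published bound for this problem.

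The problem without delay has since seen progress. Nikolaou and Terzi [4] obtained regret $\tilde O(k\sqrt{nT})$ from exact values. Quinn and Aggarwal [5] obtained $O(\min\{(k(n-k))^{1/3}T^{2/3},(n-k)k^3\})$ from noisy values. Neither result determines the cost of delay, which is our subject. Our contributions are as follows.

**1.** We replace the delay terms of [1] by $\tilde O(nk\nu)$. One algorithm handles all three models, and it is told neither the model nor $\nu$. This disproves the conjecture for $(1-1/e)$-regret. The table omits logarithmic factors.

| Delay model | Bound of [1] | This paper |
|---|---|---|
| Bounded adversarial | $kn^{1/3}T^{2/3}+kn^{2/3}T^{1/3}\nu$ | $\min\{k\sqrt{nT},nk^3\}+nk\nu$ |
| Stochastic independent | $kn^{1/3}T^{2/3}+kn^{2/3}T^{1/3}\nu$ | $\min\{k\sqrt{nT},nk^3\}+nk\nu$ |
| Conditionally independent | $k^2n^{4/3}T^{2/3}+k^2n^{5/3}T^{1/3}\nu$ | $\min\{k\sqrt{nT},nk^3\}+nk\nu$ |

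**2.** We prove a lower bound of $\tilde\Omega(nk\nu)$ under conditionally independent delay. For $n\ge16k^3$, $\nu\ge k^2$ and $T\ge nk^2\nu$, the minimax regret in that model is thus $\tilde\Theta(nk\nu)$.

**3.** On the technical side, we design a greedy search in which most measurements are coarse and each wrong measurement loses only an $O(1/k)$ fraction of the optimum. Randomly repeating old measurements then lets us adapt to an unknown delay at a logarithmic cost.

We claim no improvement in the delay-free term. For $k\le n/2$ it matches [5] up to logarithms when $T\ge nk^4$, and it is weaker for shorter horizons. Appendix A discusses other related work and the origins of our tools.

## II. Problem Statement

Let $\Omega$ be a set of $n$ items, with $1\le k\le n\le T$. Let $f:2^\Omega\to[0,1]$ be monotone and submodular, and put $f^*=\max_{|S|\le k}f(S)$.

In round $t$ the agent plays $S_t\subseteq\Omega$ with $|S_t|\le k$. The environment produces a reward $F_t\in[0,1]$ and a probability distribution $\Delta_t$ on $\{0,1,\dots\}$. The agent sees only
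$$X_t=\sum_{s\le t}F_s\,\Delta_s(t-s).$$
Let $\mathcal F_t$ contain everything that precedes the draw of $(F_t,\Delta_t)$, including $S_t$. We assume $\mathbb E[F_t\mid\mathcal F_t]=f(S_t)$. As in [1], $\Delta_t$ may be correlated with $F_t$. The environment cannot foresee the agent's coin tosses. The regret is
$$\mathcal R=\sum_{t=1}^T\big((1-1/e)f^*-f(S_t)\big).$$

**Assumption 1.** There is a distribution $\tau$ on $\{0,1,\dots\}$ with mean at most $\nu$ such that, for all $t$ and $j\ge0$,
$$\mathbb E[\Delta_t(\{x>j\})\mid\mathcal F_t]\le\tau(\{x>j\}).$$

Following [1], we call $\tau$ an upper tail bound. The assumption covers the three models of that paper.

### A. Unbounded Stochastic Independent Delay

Each $\Delta_t$ is drawn independently of $\mathcal F_t$ from a law that may depend on $t$. The distributions $\mathbb E\Delta_t$ have a common upper tail bound $\tau$, and $\nu=\mathbb E(\tau)$.

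### B. Unbounded Stochastic Conditionally Independent Delay

A family $(\Delta_{t,S})_S$ is drawn independently of $\mathcal F_t$, and $\Delta_t=\Delta_{t,S_t}$. The distributions $\mathbb E\Delta_{t,S}$ have a common upper tail bound $\tau$, and $\nu=\mathbb E(\tau)$.

The definitions in [1] say "pair-wise independent", but its proofs apply Bernstein's inequality. In both stochastic models we therefore take independence across rounds to be mutual.

### C. Bounded Adversarial Delay

An adaptive adversary chooses $\Delta_t$ supported on $\{0,\dots,d\}$. Here $\tau$ is the point mass at $d$, and $\nu=d$.

## III. Regret Analysis with Delayed Feedback

The algorithm has one parameter $c\in[1/4,k]$. Put
$$K=k+c,\qquad \bar w=\lceil32k^2/c\rceil,\qquad \Lambda=\lceil6\log_2(2T)\rceil,\qquad \mathcal M=\{1,2,4,\dots,2^\Lambda\}.$$

A *test* consists of a set $S$, an item $a$, a *target* $V>0$ and an integer *weight* $w\in[1,\bar w]$. Writing $G(S)=V-f(S)$, its *score* is
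$$z=\max\{(1-1/K)G(S),\,V/4\}-G(S\cup\{a\}).\tag{1}$$
To perform the test at *level* $m$, play $S$ for $mw$ rounds and then $S\cup\{a\}$ for $mw$ rounds. Substituting the two observed averages for the values of $f$ in (1) gives an estimate $\hat z$. The test *accepts* if $\hat z\ge V/(2w)$. In the analysis we call it *faulty* if $|\hat z-z|>V/(2w)$.

**Algorithm 1 (Search and Audit).**

*Run*$(V,m)$:

1. Set $S=\emptyset$. Repeat steps 2 and 3 at most $2^{11}nk\Lambda^2$ times.
2. Draw $a$ uniformly from $\Omega$. Independently draw $w\in\{1,\dots,\bar w\}$ with $\mathbb P(w\ge j)=1/j$ for $1\le j\le\bar w$.
3. Perform the test $(S,a,V,w)$ at level $m$. If it accepts, set $S\leftarrow S\cup\{a\}$. At the $k$-th acceptance, stop: the run *succeeds* and outputs $S$.
4. If there were fewer than $k$ acceptances, the run *fails*.

*Search*$(m)$:

1. Call Run$(V,m)$ for $V=1,1/2,\dots,2^{-\Lambda}$ until a run succeeds. If none does, return $\emptyset$.
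2. Set $V_-=V$ and $V_+=2V$. Then, $\Lambda$ times, call Run at the midpoint of $[V_-,V_+]$. Move $V_-$ to the midpoint after a success, and $V_+$ after a failure.
3. Return the output of the last successful run.

*Main loop.* For each $m\in\mathcal M$ in increasing order, until round $T$, carry out one *epoch*:

1. Compute $\hat S=\text{Search}(m)$, recording every test and its estimate.
2. Put the recorded tests in uniformly random order. Let $w_i$ and $V_i$ be the weight and target of the $i$-th test.
3. *(Audit.)* Process the pairs $(m',i)$ with $m'\in\mathcal M$ and $m'\ge m$ in nondecreasing order of $m'(w_1+\dots+w_i)$. For each pair, play $\hat S$ for $56km'w_i$ rounds and then repeat test $i$ at level $m'$. End the epoch if the new estimate differs from the recorded one by more than $V_i/(4w_i)$.

All sets played are feasible, and the computation is polynomial in $n$ and $T$. We first state the bound for general $c$. All implied constants in this paper are absolute.

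**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathbb E(\mathcal R)\le O\big(nk\nu\Lambda^6+nk^3\Lambda^7/c\big)+\gamma T,$$
*where $\gamma=0$ if $c=1/4$ and $\gamma=2c/k$ otherwise.*

*Proof outline.* Suppose $V\le f^*$ and a run holds $r$ items of an optimal set. Unless its set is already good enough, the scores of the remaining optimal items sum to $\Omega((r+c)V/k)$. The law of $w$ makes the chance of detecting a score proportional to that score. Hence $r+c$ grows geometrically, and $\tilde O(nk)$ tests of logarithmic mean weight suffice.

With $W$ faulty tests, the search loses an $O(W/k)$ fraction of $f^*$. The audit finds a fault in expected time proportional to $1/W$, so $W$ cancels from the regret. Appendices B and C give the full proof. ∎

**Theorem 2 (All Three Delay Models).** *Let $c_0=k^2\sqrt{n\Lambda^7/T}$ and $c=\min\{k,\max\{1/4,c_0\}\}$. Then*
$$\mathbb E(\mathcal R)\le O\Big(\min\big\{k\sqrt{nT\Lambda^7},\;nk^3\Lambda^7\big\}+nk\nu\Lambda^6\Big),$$
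*where $\nu=d$ for bounded adversarial delay and $\nu=\mathbb E(\tau)$ in both stochastic models.*

*Proof.* Put $J=k\sqrt{nT\Lambda^7}$. Then $nk^3\Lambda^7=c_0J$ and $T=kJ/c_0$, and the minimum in the statement is $J\min\{1,c_0\}$. If $c_0\le1/4$, the delay-free terms of Theorem 1 are $O(c_0J)$. If $1/4<c_0\le k$, they are $O(J)$. If $c_0>k$, then $\mathcal R\le T<J$. ∎

## IV. A Matching Lower Bound

**Theorem 3 (Stochastic Conditionally Independent Delay).** *Let $n\ge16k^3$, $\nu\ge1$ and $T\ge nk^2\nu$. For every algorithm there is an instance with $f(\emptyset)=0$ and conditionally independent delay with $\mathbb E(\tau)\le\nu$ on which*
$$\mathbb E(\mathcal R)=\Omega\big(nk\nu/\log^5T\big).$$
*The algorithm may know $\nu$ and use unlimited computation.*

*Proof outline.* We construct a function on which reaching the ratio $1-1/e$ requires finding one special item. Its extra contribution is a $\tilde O(1/k)$ fraction of $f^*$. This contribution is visible only in actions that are far from optimal, and it fades when many candidates are played together. Time-varying delays conceal it until a typical candidate has been played for $\tilde\Omega(k\nu/f^*)$ rounds, each of which costs $\Omega(f^*)$. Appendix D gives the full proof. ∎

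**Corollary 1.** *If $n\ge16k^3$, $\nu\ge k^2$ and $T\ge nk^2\nu$, the minimax regret under conditionally independent delay is $nk\nu$ up to powers of $\log T$, whether or not $\nu$ is known.*

## V. Conclusion

Composite anonymous delay contributes an additive $\tilde O(nk\nu)$ to the regret in all three models, and this term is optimal in the conditionally independent model. The hard instances use delays that depend on the time, the action and the realized reward. The lower bound does not cover bounded or action-independent delay, where the cost may be smaller. The optimal rate at shorter horizons also remains open. We have not optimized constants or logarithms, and we make no claim about empirical performance.

## References

[1] M. Pedramfar and V. Aggarwal, "Stochastic submodular bandits with delayed composite anonymous bandit feedback," *IEEE Trans. Artificial Intelligence*, 2025. arXiv:2303.13604.

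[2] G. Nie, M. Agarwal, A. K. Umrawal, V. Aggarwal and C. J. Quinn, "An explore-then-commit algorithm for submodular maximization under full-bandit feedback," UAI, 2022.

[3] F. Fourati, C. J. Quinn, M.-S. Alouini and V. Aggarwal, "Combinatorial stochastic-greedy bandit," AAAI, 2024.

[4] I. Nikolaou and E. Terzi, "Efficient online submodular maximization with bandit feedback," arXiv:2611.11808, 2026.

[5] C. J. Quinn and V. Aggarwal, "Approximation regret for combinatorial bandits via feasible linearizations," arXiv:2612.26992, 2026.

[6] A. Tajdini, L. Jain and K. Jamieson, "Nearly minimax optimal submodular maximization with bandit feedback," NeurIPS, 2024.

[7] C. Pike-Burke, S. Agrawal, C. Szepesvári and S. Grünewälder, "Bandits with delayed, aggregated anonymous feedback," ICML, 2018.

[8] N. Cesa-Bianchi, C. Gentile and Y. Mansour, "Nonstochastic bandits with composite anonymous feedback," COLT, 2018.

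[9] S. Garg and A. K. Akash, "Stochastic bandits with delayed composite anonymous feedback," arXiv:1910.01161, 2019.

[10] S. Wang, H. Wang and L. Huang, "Adaptive algorithms for multi-armed bandit with composite and anonymous feedback," AAAI, 2021.

[11] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Math. Oper. Res.*, 1978.

[12] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák and A. Krause, "Lazier than lazy greedy," AAAI, 2015.

[13] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi and A. Krause, "Streaming submodular maximization: Massive data summarization on the fly," KDD, 2014.

[14] L. A. Levin, "One-way functions and pseudorandom generators," *Combinatorica*, 1987.

[15] C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum, "Differential privacy under continual observation," STOC, 2010.

[16] O. Dekel, J. Ding, T. Koren and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," STOC, 2014.

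[17] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

## Appendix A. Other Related Works

### A. Combinatorial Submodular Bandits

Explore-then-commit methods give regret of order $T^{2/3}$ without delay [2], [3]. The lower bound in [6], which motivated the conjecture in [1], concerns a stronger benchmark defined by robust greedy solutions. Our results do not address that benchmark.

Paying for exploration with the gap between $1-(1-1/k)^k$ and $1-1/e$ appears in [4] and [5]. The latter also exploits the fact that a reward in $[0,1]$ has second moment at most its mean. We use both ideas. The bounds in [5] tolerate biased observations at a cost proportional to the total bias. Applying them directly to averages over blocks of length $m$ multiplies the horizon-independent bound by $m$ and leaves a bias term proportional to $T\nu/m$.

Our search draws on random sampling of candidates [12], thresholds based on a guessed optimum [13], and Levin's device of investing equal work at every accuracy scale [14]. Nemhauser and Wolsey [11] showed that greedy benefits from already holding optimal items. They also introduced the method of hiding an optimal set that our lower bound extends.

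### B. Bandits With Delayed Rewards

Aggregated anonymous feedback was introduced in [7], and composite feedback in [8]. Stochastic composite feedback was studied in [9] and [10]. In particular, [10] obtains a delay term independent of $T$ for ordinary bandits. Applied to our problem, these algorithms would need $\binom nk$ arms. Like them, we repeat actions to reduce the effect of delay. The dyadic noise in our lower bound is modeled on the binary-tree counter of [15] and the multi-scale random walk of [16].

## Appendix B. Lemmas Used in the Proofs

Assume $f^*>0$, since otherwise the regret is zero. Let $m^*$ be the least power of two with
$$m^*f^*\ge2^{15}(\nu+\Lambda\bar w).$$
Then
$$m^*f^*=O(\nu+\Lambda k^2/c).\tag{2}$$
If $m^*>T$, then $\mathcal R\le Tf^*\le m^*f^*$ and Theorem 1 follows. We may therefore assume $m^*\le T$, which gives $m^*\in\mathcal M$ and $f^*\ge1/T$.

If the horizon interrupts a search, we complete that search for the analysis by giving its remaining tests the exact answers $\hat z=z$.

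**Lemma 1.** *There is an event $\mathcal E$ of probability $1-O(1/T)$ on which every test with target $V>f^*/4$, performed at a level $m\ge m^*$, satisfies $|\hat z-z|\le V/(8w)$.*

*Proof.* The reward still unpaid after round $t$ is
$$B_t=\sum_{s\le t}F_s\Delta_s(\{x>t-s\}).$$
Its $s$-th summand lies in $[0,1]$ and has mean at most $\tau(\{x>t-s\})$ given $\mathcal F_s$. These bounds sum to at most $\nu$. Since $e^y\le1+2y$ on $[0,1]$, successive conditioning gives $\mathbb Ee^{B_t}\le e^{2\nu}$. Hence $\mathbb P(B_t>2\nu+\Lambda)\le e^{-\Lambda}$.

Freedman's inequality [17] implies the following. If martingale differences are bounded by $1$ in absolute value and their conditional variances sum to at most $v$, then their sum exceeds $\sqrt{2v\Lambda}+\Lambda$ in absolute value with probability at most $2e^{-\Lambda}$. We apply this on every interval in $[1,T]$ to $F_t-f(S_t)$, whose conditional variance is at most $f^*$.

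Let $\mathcal E$ be the event that all these bounds hold. Since $e^{-\Lambda}\le(2T)^{-8}$, it has the stated probability. We also have $\sum_{i=s}^t(X_i-F_i)=B_{s-1}-B_t$. On $\mathcal E$, the average observation over $\ell$ consecutive plays of $S$ is therefore within
$$\sqrt{2f^*\Lambda/\ell}+2(\nu+\Lambda)/\ell$$
of $f(S)$. For $\ell=mw$ with $m\ge m^*$ and $w\le\bar w$, each term is at most $f^*/(128w)$. Expression (1) is $1$-Lipschitz in each of its two values of $f$, so
$$|\hat z-z|\le f^*/(32w)\le V/(8w).\qquad∎$$

The next lemma makes no assumption on the accuracy of the estimates.

**Lemma 2.** *Consider a run with $V\le f^*$, and put $u=\min\{1,f^*/V-1\}$. Conditionally on the history before the run, with probability at least $1-\Lambda e^{-\Lambda}$ it either succeeds or contains more than $ku$ faulty tests.*

*Proof.* Fix an optimal set $O$ with $|O|=k$. For the current set $S$, let $O_S=O\setminus S$ if $G(S)>V/8$, and $O_S=O$ otherwise. Call a test a *hit* if $a\in O_S$ and $z\ge V/w$. A rejected hit is faulty.

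Let $r$ count the accepted hits so far, and put $y=ku+c+r$. Then $y\in[1/4,3k]$. We claim that, given the past, the next test is a hit with probability at least
$$y/(64nk).\tag{3}$$

If $G(S)\le V/8$, every item has score at least $V/8$. The hit probability is then at least $k/(8n)$, which implies (3).

Suppose $G(S)>V/8$. Since $G$ never increases during a run, each earlier accepted hit added a new item of $O$. Thus $|O\setminus S|\le k-r$. Write $x_aV$ for the score of $a$. By (1),
$$x_aV\ge f(S\cup\{a\})-f(S)-G(S)/K.$$
By submodularity and monotonicity, the marginal gains of the items of $O\setminus S$ sum to at least $f^*-f(S)$. Using $K\le 2k$, we get
$$\sum_{a\in O_S}x_a\ge\frac{f^*-V}{V}+\frac{G(S)}V\cdot\frac{c+r}K\ge u+\frac{c+r}{16k}.$$
For $x\ge1/\bar w$ we have $\mathbb P(w\ge1/x)=1/\lceil1/x\rceil\ge\min\{1,x\}/2$. The hit probability is therefore at least
$$\frac1{2n}\min\Big\{1,\sum_{a\in O_S}x_a-\frac k{\bar w}\Big\}\ge\frac y{64nk},$$
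because $k/\bar w\le c/(32k)$. This proves (3).

Divide the run into $\Lambda$ stages of $2^{11}nk\Lambda$ tests. Count tests omitted after a success as hits. Let $y_0$ be the value of $y$ at the start of a stage. By (3), the number of hits in the stage stochastically dominates a binomial variable of mean $32\Lambda y_0\ge8\Lambda$. By the Chernoff bound, it is at least $16\Lambda y_0\ge2y_0$, except with probability $e^{-\Lambda}$.

Suppose this holds in every stage and the run fails. Since $2^\Lambda>12k$, there is a stage in which $y$ does not double. That stage accepts fewer than $y_0$ hits, so it rejects more than $y_0>ku$ hits. ∎

Let $\mathcal E'$ be the event that the conclusion of Lemma 2 holds in every run with $V\le f^*$. There are $O(\Lambda^2)$ runs, so $\mathbb P(\mathcal E')=1-O(1/T)$. Put
$$\alpha=\min\{1-(1-1/K)^k,\;3/4\}.$$

**Lemma 3.** *In a search, let $W$ be the number of faulty tests whose target exceeds $f^*/4$. On $\mathcal E'$,*
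$$f(\hat S)\ge\Big(\alpha-\frac1{28k}-\frac{2W}k\Big)f^*.$$
*Moreover, if $W\le k$, every target used in the search exceeds $f^*/4$.*

*Proof.* One of the targets $1,1/2,\dots,2^{-\Lambda}$ lies in $(f^*/4,f^*/2]$. A failure at that target would give $W>k$. If $W\le k$, the halving therefore stops there or earlier, and bisection uses only larger targets. This proves the second statement.

For the first, we may assume $W<\alpha k$, since otherwise the bound is negative. An accepted test that is not faulty has $z\ge0$. It replaces $G$ by at most $\max\{(1-1/K)G,V/4\}$. A faulty acceptance does not increase $G$. The successful run at the final $V_-$ thus gives
$$f(\hat S)\ge V_-\big(1-\max\{(1-1/K)^{k-W},1/4\}\big)\ge(\alpha-W/k)V_-.$$

Either $V_+>f^*$, or a run failed at $V_+\le f^*$. In the second case, $\mathcal E'$ and $W<k$ give $f^*/V_+-1<W/k$. In both cases $V_+\ge(1-W/k)f^*$. Bisection ensures $V_-\ge(1-1/(28k))V_+$. Combining the three inequalities proves the claim. ∎

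**Lemma 4.** *With $\gamma$ as in Theorem 1, $\alpha\ge1-1/e+1/(14k)-\gamma$.*

*Proof.* The number $3/4$ satisfies the inequality, so it remains to bound $(1-1/K)^k$. For $c=1/4$, the inequality $\ln(K/(K-1))\ge1/(K-1/2)$ gives
$$(1-1/K)^k\le e^{-1-1/(4k)}\le\frac1e\Big(1-\frac1{5k}\Big)\le\frac1e-\frac1{14k}.$$
For general $c$, we have $(1-1/K)^k\le e^{-1+c/K}\le1/e+c/k$, and $c/k+1/(14k)\le2c/k$. ∎

## Appendix C. Proof of Theorem 1

The complement of $\mathcal E\cap\mathcal E'$ contributes $O(1)$ to the expected regret. We bound the regret on $\mathcal E\cap\mathcal E'$.

*Number of epochs.* If the epoch at level $m^*$ begins, Lemma 1 gives $W=0$ in that epoch. By Lemma 3, all its targets exceed $f^*/4$. Its recorded and repeated estimates then all have error at most $V/(8w)$, so the audit never ends the epoch. Only levels $m\le m^*$ occur.

*Search.* Fix an epoch, and let $Z$ be the total weight of its recorded tests. A search has at most $2\Lambda+1$ runs, and $\mathbb Ew\le1+\ln\bar w\le\Lambda$. Hence, given the history before the epoch,
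$$\mathbb EZ=O(nk\Lambda^4).\tag{4}$$
The search takes at most $2mZ$ rounds and has regret at most $2m^*f^*Z$.

*Audit.* By Lemmas 3 and 4, each play of $\hat S$ has regret at most
$$\Big(\gamma+\frac{2W}k-\frac1{28k}\Big)f^*.$$
Each round of a repeated test has regret at most $f^*$. Every repeated test is preceded by $28k$ times as many plays of $\hat S$, so the negative term pays for all of them. If the audit spends $T'$ rounds playing $\hat S$ between tests, its regret is thus at most
$$\gamma T'+2Wf^*T'/k.\tag{5}$$

Suppose $W\ge1$. Let $i$ be the first position, in the random order, of one of the $W$ faulty tests. Put $U=w_1+\dots+w_i$. By Lemma 1, repeating test $i$ at level $m^*$ changes its estimate by more than
$$\frac{V_i}{2w_i}-\frac{V_i}{8w_i}>\frac{V_i}{4w_i}.$$
The epoch therefore ends no later than the pair $(m^*,i)$. For each level $m'$, the quantities $m'w_j$ of the pairs processed by then sum to at most $m^*U$. Hence $T'\le56k(\Lambda+1)m^*U$, and the second term of (5) is at most
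$$112(\Lambda+1)\,m^*f^*\,WU.$$

A given test lies at or before position $i$ with probability $1/W$ if it is one of the $W$ faulty tests, and with probability $1/(W+1)$ otherwise. Therefore $\mathbb E[WU\mid\text{search}]\le Z$. We set $U=0$ if $W=0$.

The variables $Z$ and $WU$ are nonnegative, so we may drop the indicator of $\mathcal E\cap\mathcal E'$ when taking their expectations. Summing over at most $\Lambda+1$ epochs and using (4) gives
$$\mathbb E(\mathcal R)\le\gamma T+O(nk\Lambda^6m^*f^*).$$
Together with (2), this proves the theorem. ∎

## Appendix D. Proof of Theorem 3

Notation introduced in this appendix is local to it. Put $h=\lfloor\log_2T\rfloor+1$, so that $(2h+1)!\ge4^h>T^2$. We bound the regret averaged over a random instance, which implies the same bound for some fixed instance.

### A. Delays That Conceal a Signal

Fix an integer $L\ge\nu$, and put
$$\beta=\frac{\nu}{802hL},\qquad\bar\beta=\sum_{p=0}^{h-1}\beta2^{-p}\le2\beta.$$
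For $0\le p\le h$, split time into consecutive *level-$p$ blocks* of length $2^pL$. The *parent* of a block is the block one level higher that contains it. The first level-$h$ block ends after round $T$. Give each block $I$ of level below $h$ an independent uniform parameter $\xi_I\in[0,1)$. These parameters are part of the instance.

Let $g:2^\Omega\to[0,1]$ and $\varepsilon:2^\Omega\to[0,800\beta]$, with $\varepsilon(\emptyset)=0$. When $S$ is played in round $t$, the *ideal environment* $(g,\varepsilon)$ generates the following independent payments. Each token is worth $1$.

- The amount $g(S)$ is paid immediately.
- A Poisson number of tokens with mean $\varepsilon(S)$ is paid at the end of the current level-$0$ block.
- If $S\ne\emptyset$, then for each $p<h$ it creates a Poisson number of tokens with mean $\beta2^{-p}$. Let $I$ be the level-$p$ block containing $t$. Each token is independently paid at the end of $I$ with probability $\xi_I$, and otherwise at the end of the parent of $I$.

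The *real environment* modifies this to have bounded rewards. The number $Y$ of tokens created in a round is Poisson with mean at most $1$. If $Y>2h+1$, discard these tokens. In every round, also pay immediately an independent Bernoulli amount with mean
$$\mathbb E[Y\mathbf 1(Y>2h+1)]\le\mathbb P(Y\ge2h+1)\le T^{-2}.$$
Finally, divide all payments by $2h+3$. The rewards now lie in $[0,1]$ and have mean exactly
$$f(S)=\frac{g(S)+\varepsilon(S)+\bar\beta\,\mathbf 1(S\ne\emptyset)}{2h+3}.\tag{6}$$
Apart from the scaling, the two environments agree for $T$ rounds with probability at least $1-2/T$.

For fixed $(\xi_I)$, the real environment has conditionally independent delay. A zero reward is given zero delay. The probability that any payment of a round is delayed by more than $j$ is at most
$$800\beta\,\mathbf 1(j<L)+\sum_{p<h}\beta2^{-p}\,\mathbf 1(j<2^{p+1}L).$$
This expression is nonincreasing in $j$ and at most $1$. Its sum over $j\ge0$ is $(800+2h)\beta L\le\nu$. It therefore defines an upper tail bound with mean at most $\nu$.

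Now fix a family of *probing* actions that includes $\emptyset$, and an integer $N\ge1$. Let $\sigma$ be the round of the $N$-th probing action, or $T$ if there is no such round.

**Lemma 5.** *Let $(g,\varepsilon,\mathcal X)$ be random and independent of $(\xi_I)$, where $\mathcal X$ is a family of actions. Suppose that $g$ equals a fixed function $g_0$ on actions outside $\mathcal X$, and that every action $S$ satisfies*
$$\mathbb P(S\in\mathcal X)\le T^{-2},\qquad\mathbb E[\varepsilon(S)\mathbf 1(S\notin\mathcal X)]\le\eta\beta\,\mathbf 1(S\text{ is probing}).$$
*Then the actions $(S_t)$ of any algorithm in the real environment can be coupled with a sequence $(S_t^0)$ independent of $(g,\varepsilon,\mathcal X)$ so that*
$$\mathbb P\big(S_t=S_t^0\notin\mathcal X\text{ for all }t\le\sigma\big)\ge1-3/T-\eta hN/L.$$

*Proof.* At a cost of $2/T$, work with ideal environments. Let $(S_t^0)$ be the actions in the environment $(g_0,0)$ with independent uniform parameters $\xi_I^0$. Call this the reference run.

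For a level-$p$ block $I$ in the actual run, put
$$E_I=\sum_{t\in I}\varepsilon(S_t),\qquad Z_I=\beta2^{-p}\,|\{t\in I:S_t\ne\emptyset\}|.$$
By Poisson thinning, the tokens of a round that have different payment times form independent Poisson counts. They affect nothing until they are paid. We may therefore draw the number of tokens paid at time $t$ at that time, from a Poisson law with mean
$$\sum_{\substack{I\text{ of level }0\\ I\text{ ends at }t}}E_I+\sum_{I\text{ ends at }t}\xi_IZ_I+\sum_{\text{parent of }I\text{ ends at }t}(1-\xi_I)Z_I.\tag{7}$$

Use the same coins for the algorithm in both runs, and the same Poisson draw whenever the means agree. The parameter $\xi_I$ is first needed after the last action of $I$. At that moment define
$$\xi_I=(\xi_I^0-E_I/Z_I)\bmod1,$$
with $0/0=0$. The shift is determined before $\xi_I^0$ is used. The parameters $\xi_I$ are thus independent and uniform, and the actual run has the correct law.

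Suppose the actions have agreed so far, none was in $\mathcal X$, and no subtraction has wrapped around. Relative to the reference run, each block $I$ then contributes $E_I$ less to (7) at its own end, and $E_I$ more at the end of its parent. At level $0$, the decrease cancels the first sum in (7). At a higher level, it cancels the increases from the two children. The observations are therefore identical.

The coupling can thus fail only in two ways. The first is that some $S_t^0$ lies in $\mathcal X$, which has probability at most $1/T$. The second is that some block $I\subseteq[1,\sigma]$ of the reference run has $\xi_I^0<\delta_I$, where
$$\delta_I=\frac{\sum_{t\in I}\varepsilon(S_t^0)\mathbf 1(S_t^0\notin\mathcal X)}{\beta2^{-p}\,|\{t\in I:S_t^0\ne\emptyset\}|}.$$
Both $\delta_I$ and the event $I\subseteq[1,\sigma]$ are independent of $\xi_I^0$. The second failure therefore has probability at most $\mathbb E\sum_{I\subseteq[1,\sigma]}\delta_I$.

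Condition on the reference run. Suppose $I$ has $a$ probing actions, of which $b$ are empty. If $b=|I|$, then $\delta_I=0$. Otherwise the conditional mean of $\delta_I$ is at most
$$\eta2^p\frac{a-b}{|I|-b}\le\eta2^p\frac a{|I|}=\frac{\eta a}L.$$
Each of the $h$ levels thus contributes at most $\eta N/L$. ∎

Below we always take $L=\lceil10^4\eta hN\rceil$, so that the coupling fails with probability at most $3/T+10^{-4}$.

### B. The Reward Function

Assume $k\ge C_1h$ for a sufficiently large absolute constant $C_1$. Smaller $k$ is treated at the end. Put
$$r=2h,\qquad q=k-1-r,\qquad i_0=\lfloor q/2\rfloor,\qquad\rho=1+1/q,$$
$$\kappa=1000(r+1)/q,\qquad M=2\kappa q,\qquad\mu=1-1/M.$$
Then $1/k\le\kappa\le1/10$, $\kappa=O(h/k)$ and $M=O(h)$. On the integers, define
$$v(x)=\begin{cases}\rho^x,&x\le0,\\1+x/q,&x\ge0,\end{cases}\qquad P(x)=\begin{cases}0,&x\le0,\\x(x-1)/(2q^2),&x\ge0,\end{cases}$$
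and let $H=v+P$. Direct calculation shows three facts:

- $v$ is positive, increasing and convex.
- $P$ and its first and second differences are nonnegative and nondecreasing.
- $H(x+1)-H(x)=v(x)/q$.

As $q\to\infty$, the ratio $\Gamma=\rho^{i_0}/H(i_0)$ tends to $8\sqrt e/13=1.0145\ldots$. Hence $1.01\le\Gamma\le1.02$ when $C_1$ is large.

Split $\Omega$ into a fixed set $A$ of size $k^3$ and its complement $D$. Choose uniformly a set $C\subset A$ of size $k^2$, then a set $O\subset C$ of size $k-1$, and independently an item $a^*\in D$. For $S\subseteq\Omega$, write
$$s=|S\cap A|,\quad j=|S\cap C|,\quad i=s-j,\quad o=|S\cap O|,\quad\ell=|S\cap D|,\quad\chi=\mathbf 1(a^*\in S).$$
With $\phi(j)=(1-(j-r)_+/q)_+$ and $x=i_0-i-\min\{j,r\}$, define
$$Q(S)=\phi(o)\,\rho^{-(s-o)-\min\{o,r\}},$$
$$R(S)=\phi(j)v(x)+P(x)-\chi P(i_0-i-r),$$
$$\psi(S)=1-(1-\kappa)Q(S)-\kappa\mu^\ell R(S)/H(i_0).$$

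**Lemma 6.** *The function $\psi$ is monotone and submodular, takes values in $[0,1]$, and satisfies $\psi(\emptyset)=0$ and $\psi(O\cup\{a^*\})=1$.*

*Proof.* Call a set function a *residual* if it is nonnegative, nonincreasing and supermodular. We first show that $R$ is a residual.

Adding an item of $C$ decreases $R$ by $v(i_0-i-\min\{j+1,r\})/q$ if $j<r+q$, and by zero otherwise. Adding $a^*$ decreases it by $P(i_0-i-r)$. These decreases are nonnegative and nonincreasing in $S$. This verifies the second-difference condition for every pair of items that meets $C\cup\{a^*\}$.

The only other items affecting $R$ lie in $A\setminus C$, and each lowers $x$ by one. For fixed $j$ and $\chi$,
$$R=\phi(j)v(x)+P(x)-\chi P\big(x-(r-j)_+\big).$$
By the first two facts above, this is nonnegative, nondecreasing and convex in $x$. Thus $R$ is a residual.

The same argument applies to $Q$, with $O$, $\rho^x$, $0$ and $0$ in place of $C$, $v(x)$, $P$ and $i_0$. The function $\mu^\ell$ is also a residual.

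A product $\Phi\Psi$ of residuals is a residual. Indeed, with $S'=S\cup\{a\}$, its decrease is
$$(\Phi(S)-\Phi(S'))\Psi(S)+\Phi(S')(\Psi(S)-\Psi(S')),$$
and all four factors are nonnegative and nonincreasing in $S$. Hence $1-\psi$ is a residual. The two stated values follow by substitution, using $\phi(k-1)=0$. ∎

Let $\mathcal X$ be the family of actions with $j>r$. Call an action *probing* if $s\le i_0$. For any fixed action $S$,
$$\mathbb P(S\in\mathcal X)\le\binom k{r+1}k^{-(r+1)}\le\frac1{(r+1)!}\le T^{-2}.\tag{8}$$
The extra contribution of $a^*$ to $\psi$ is
$$\theta(S)=\kappa\mu^\ell\chi P(i_0-i-r)/H(i_0)\le\kappa\mu^\ell\chi.$$
The function $\psi-\theta$ is obtained from $\psi$ by setting $\chi=0$, so it also lies in $[0,1]$. Outside $\mathcal X$, it equals the fixed function
$$\psi_0(S)=1-(1-\kappa)\rho^{-s}-\kappa\mu^\ell H(i_0-s)/H(i_0).$$
If $S\notin\mathcal X$ is not probing, then $i+r\ge s>i_0$, and so $\theta(S)=0$.

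**Lemma 7.** *Every action satisfies $1-\psi_0(S)\ge1/e+\kappa/400$.*

*Proof.* Since $s+\ell\le k$, we have $\rho^{-s}\ge\rho^{-k}(1+\ell/q)$. Also $H(i_0-s)\ge H(i_0-k)=\rho^{i_0-k}$ and $\mu^\ell\ge1-\ell/M$. Therefore
$$1-\psi_0(S)\ge\rho^{-k}\big[(1-\kappa)(1+\ell/q)+\kappa\Gamma(1-\ell/M)\big]\ge\rho^{-k}(1+\kappa/100),$$
because $\kappa\Gamma/M=\Gamma/(2q)\le(1-\kappa)/q$. Finally,
$$\rho^{-k}\ge e^{-k/q}\ge(1-\kappa/1000)/e,\tag{9}$$
and the claim follows from $\kappa\le1/10$. ∎

### C. Regret for $k\ge C_1h$

Set $N=\lceil12\kappa T\rceil$ and $\eta=1600M/n$. Since $T\ge nk^2\nu$, the resulting $L$ satisfies
$$L\ge\kappa T/n\ge k\nu,\qquad L=O\big(h^3T/(nk)\big).\tag{10}$$
Put $\lambda=800\beta/\kappa$, so that $\lambda\le\nu/(\kappa L)\le1$. Use the real environment with
$$g=\lambda(\psi-\theta),\qquad\varepsilon=\lambda\theta,\qquad g_0=\lambda\psi_0.$$
For a probing action, $\mathbb E\varepsilon(S)\le800\beta\,\ell\mu^\ell/|D|\le\eta\beta$, since $\ell\mu^\ell\le M$ and $|D|\ge n/2$. With (8) and the observations following it, this verifies the hypotheses of Lemma 5.

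Measure rewards in units of $\lambda/(2h+3)$. By (6), the mean reward is $\psi(S)+\beta'\mathbf 1(S\ne\emptyset)$, where $\beta'=\bar\beta/\lambda\le\kappa/400$. It is monotone and submodular, vanishes at $\emptyset$, and has optimum $1+\beta'$. The regret of an action is thus at least
$$1-\psi(S)-1/e-\kappa/800.$$
If $o\le r$, then $1-\psi(S)\ge(1-\kappa)\rho^{-s}$. Using (9), the bound $\rho^{-i_0}\ge e^{-1/2}$ and Lemma 7, we obtain the following.

| Action | Regret is at least |
|---|---|
| any action | $-1$ |
| $o\le r$ | $-\kappa$ |
| $o\le r$ and probing | $1/6$ |
| outside $\mathcal X$ and not probing | $\kappa/800$ |

Let $\mathcal H$ be the event that all $T$ actions have $o\le r$. Condition on $C$, $a^*$ and $(\xi_I)$. Up to and including the first action with $o>r$, the actions coincide with those in the environment where $Q$ is replaced by $\rho^{-s}$. That environment does not depend on $O$. Since $|O|/|C|\le1/k$, the calculation in (8) gives $\mathbb P(\mathcal H^c)\le1/T$.

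Let $\mathcal G$ be the event that $S_t\notin\mathcal X$ for all $t\le\sigma$. On $\mathcal G\cap\mathcal H$ there are two cases.

- If at least $N$ actions are probing, the regret is at least $N/6-\kappa T\ge\kappa T$.
- Otherwise $\sigma=T$, and every round has regret at least $\kappa/800$.

By Lemma 5, $\mathcal G\cap\mathcal H$ fails with probability $\pi\le4/T+10^{-4}$. Since $T\ge k^5$ and $C_1$ is large, $\pi\le2\cdot10^{-4}$. The regret is at least $-\kappa T$ on $\mathcal H$, and at least $-T$ always. Its expectation is therefore at least
$$(1-\pi)\frac{\kappa T}{800}-\pi\kappa T-1\ge\frac{\kappa T}{2000}.$$
Restoring the units and using (10),
$$\mathbb E(\mathcal R)=\Omega\Big(\frac{\beta T}h\Big)=\Omega\Big(\frac{\nu T}{h^2L}\Big)=\Omega\Big(\frac{nk\nu}{h^5}\Big).$$

### D. Regret for $k<C_1h$

Choose $a^*$ uniformly from $\Omega$. Take $g=g_0=0$ and $\varepsilon(S)=6\beta\,\mathbf 1(a^*\in S)$. Let $\mathcal X$ be empty, let every action be probing, and set $N=T$ and $\eta=6k/n$. Then $L\ge\nu$ and $L=O(khT/n)$. The mean reward (6) is monotone and submodular, and it vanishes at $\emptyset$.

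By Lemma 5 and $T\ge n\ge16k$, every round satisfies
$$\mathbb P(a^*\in S_t)\le k/n+3/T+10^{-4}\le1/3.$$
Its expected regret is thus at least
$$\frac{6\beta(1-1/e)-\bar\beta/e-2\beta}{2h+3}\ge\frac\beta{2h+3}.$$
Hence $\mathbb E(\mathcal R)=\Omega(n\nu/(kh^3))$, which is $\Omega(nk\nu/h^5)$ because $k<C_1h$. This completes the proof of Theorem 3. ∎
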